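# Perfect simulation of point processes without local stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Kendall and Møller's dominated coupling from the past (CFTP) for point processes requires local stability. We replace this by *cluster stability*, under which whole clusters of points are born and die together, and obtain a dominated CFTP algorithm for every Ruelle stable finite point process. Its efficiency is governed by two constants: $a\ge0$ bounds the bonding within clusters, and $c>0$ bounds the influence between them. Suppose that bonds can be sampled and birth probabilities evaluated, and let $n$ measure the size of the window. The expected number of evaluations is $O(n\log n)$ if $(a+c)e^{a/(a+c)}<1$, and is polynomial in the case of equality. For every other pair $(a,c)$, even approximate sampling from the class is NP-hard.

In the same model of computation, a pair potential of any range, with stability constant $B$ and temperedness constant $\hat C$, can be simulated perfectly in expected polynomial time at activities below $e^{-B-1}/\hat C$. On general state spaces this bound cannot be raised by any constant factor unless NP = RP. For the untruncated Lennard-Jones process at these activities the expected time is $O(n\log n)$.

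**Keywords:** CLUSTER STABILITY; COMPUTATIONAL THRESHOLD; DOMINATED CFTP; LENNARD-JONES PROCESS; PERFECT SIMULATION; RUELLE STABILITY; SPATIAL BIRTH-AND-DEATH PROCESS.

**AMS Subject Classification:** 60G55, 60K35, 65C05, 68Q17

## 1 Introduction

Coupling from the past [18] turns a Markov chain into an algorithm whose output has exactly the equilibrium distribution. Kendall [12] adapted it to point processes by running the chain underneath a dominating process. Kendall and Møller [13, Theorem 3.1 and §4] gave the general form of this method and showed that it applies to every *locally stable* point process, meaning that adding one point multiplies the density by at most a constant. Their result gives no bound on the running time. It also leaves out the Lennard-Jones process and, as they point out, the Euler interaction process of [14]. These models satisfy only Ruelle's weaker stability condition.

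Later work has supplied running times. Ferrari, Fernández and Garcia [4] treated bounded birth rates at low intensity, also in infinite volume, and Huber [10] analysed and accelerated dominated CFTP for repulsive pair interactions. For repulsive potentials of finite range, Anand, Göbel, Pappik and Perkins [1] obtained fast perfect sampling from strong spatial mixing, which Göbel et al. [9] have now proved up to a spectral threshold. Approximate samplers for repulsive potentials of unbounded range appear in [9, 15]. All these results concern locally stable processes. For general stable potentials, the closest algorithmic result is due to Jenssen, Michelen and Ravichandran [11]. They approximate the partition function deterministically in quasipolynomial time, for potentials of finite range and under a zero-freeness hypothesis. That hypothesis holds below the activity $e^{-B-1}/\hat C$ of Procacci and Yuhjtman [17]. We know of no earlier sampler, exact or approximate, proved to run in polynomial time for general stable potentials.

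Here we remove local stability. Random bonds group the points into clusters and absorb the attraction, and the resulting process of clusters is locally stable. Our main result, Theorem 3.3, gives a perfect simulation algorithm on this basis. It also determines exactly for which values of the two governing constants the problem is tractable, assuming NP ≠ RP. The algorithm runs in expected polynomial time at all the tractable values, including the boundary.

Several ingredients are borrowed. The bonds are of Fortuin–Kasteleyn type [5, 8], and the description of a gas by its clusters is classical [16]. Applying stability to trees of attractive edges is the key step of [17]. Dynamics that add whole polymers occur in [3, 4], and Blanca, Cannon and Perkins [2] combine such dynamics with CFTP and a percolation sampler on graphs of bounded degree. Our infinite-volume algorithm uses the clan of ancestors of [4]. The hardness proof follows Sly's reduction from MAX-CUT [19], with mean-field gadgets in the spirit of [6].

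In §2 we introduce cluster stability. In §3 we describe the algorithm, state the main theorem and prove exactness. Running times are established in §4, together with an infinite-volume version, and hardness in §5. In §6 we apply the results to pair potentials and to the Euler interaction.

## 2 Cluster stable point processes

Let $S$ be a standard Borel space with a nonzero finite diffuse measure $\lambda$, which includes the activity. Let $\Omega$ be the space of finite subsets of $S$, and define the measure $\Lambda$ on $\Omega$ by
$$\int\psi\,d\Lambda=\sum_{k\ge0}\frac1{k!}\int\psi(\{\xi_1,\dots,\xi_k\})\,\lambda(d\xi_1)\cdots\lambda(d\xi_k).$$
The target distribution is $\pi\propto f\Lambda$, where $f\ge0$ and $f(\emptyset)=1$. Thus $\pi$ has density proportional to $f$ with respect to the Poisson process of intensity $\lambda$. The density is *locally stable* if $f(y\cup\{\xi\})\le Kf(y)$ for a constant $K$. It is *Ruelle stable* if $f(x)\le MK^{\#x}$ for constants $M,K$ and all $x\neq\emptyset$. All functions below are measurable.

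A *bond function* is a symmetric function $q:S\times S\to[0,1]$. For $x\in\Omega$, let $G(x)$ be the random graph on $x$ in which pairs $\{\xi,\eta\}$ are joined independently with probabilities $q(\xi,\eta)$. Let $\kappa(x)$ be the probability that $G(x)$ is connected, with $\kappa(\emptyset)=0$. We call $x$ a *cluster* if $\kappa(x)>0$. Put
$$Q(x,y)=\prod_{\xi\in x,\ \eta\in y}(1-q(\xi,\eta)).$$

**Definition 2.1:** The density $f$ is *cluster stable* if there are a bond function $q$, constants $M,K>0$ and a function $\alpha$ with values in $[0,1]$ such that
$$f(x\cup y)\,Q(x,y)=MK^{\#x}\,\alpha(x,y)\,f(y)\tag{2.1}$$
for all clusters $x$ and all $y\in\Omega$ disjoint from $x$. An *influence function* is a symmetric function $g:S\times S\to[0,\infty)$ such that, for these $x,y$ and for $\eta\notin x\cup y$,
$$|\alpha(x,y\cup\{\eta\})-\alpha(x,y)|\le\sum_{\xi\in x}g(\xi,\eta).\tag{2.2}$$

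The choice $g\equiv1$ is always available. We write $g(x,y)=\sum_{\xi\in x,\eta\in y}g(\xi,\eta)$.

**Remark 2.2:** For $q\equiv0$ the clusters are singletons, and cluster stability is local stability. For $q\equiv1$ it is Ruelle stability. Conversely, cluster stability with any $q$ implies Ruelle stability: split $x$ into the components of the graph $\{q>0\}$ and apply (2.1) repeatedly. The freedom to choose $q$ between the two extremes is what will give efficiency.

We say that $\alpha$ has *product form* if $g\le1$ and
$$\alpha(x,y)=\alpha(x,\emptyset)\prod_{\xi\in x,\ \eta\in y}(1-g(\xi,\eta)).\tag{2.3}$$
In this case (2.2) holds automatically.

**Example 2.3:** Let $f(x)=\exp(-\sum_{\{\xi,\eta\}\subseteq x}\phi(\xi,\eta))$, where $\phi$ is symmetric with values in $(-\infty,\infty]$. Suppose that $\phi$ is stable, so that $f(x)\le e^{B\#x}$. Write $\phi=\phi^+-\phi^-$ and take
$$q=1-e^{-\phi^-},\qquad g=1-e^{-\phi^+},\qquad M=1,\qquad K=e^B.$$
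Since $e^{-\phi}(1-q)=1-g$, Eqs. (2.1) and (2.3) hold with $\alpha(x,\emptyset)=e^{-B\#x}f(x)$.

For $a\ge0$ and $c>0$, let $\mathcal C(a,c)$ be the class of specifications $(S,\lambda,f,q,M,K,\alpha,g)$ satisfying Definition 2.1 and
$$K\sup_\xi\int q(\xi,\eta)\,\lambda(d\eta)\le a,\qquad MK\sup_\xi\int g(\xi,\eta)\,\lambda(d\eta)\le c.\tag{2.4}$$
We measure size by $n=2+MK\lambda(S)$, and we set
$$\chi(a)=\sum_{k\ge1}\frac{k^ka^{k-1}}{k!},\qquad\rho=c\,\chi(a).$$

The series is finite exactly when $a<1/e$. In that case let $\theta\in[0,1)$ solve $\theta=ae^\theta$, and let $N$ be the total progeny of a Galton–Watson process with Poisson$(\theta)$ offspring. It has all moments, and $\mathbf P[N=k]=e^{-k\theta}(k\theta)^{k-1}/k!$. Hence
$$\chi(a)=e^\theta\,\mathbf EN=\frac{e^\theta}{1-\theta}.\tag{2.5}$$
For $0<a<1/e$, it follows that $\rho<1$ if and only if $\theta<a/(a+c)$. Since $te^{-t}$ increases on $[0,1]$ with maximum $1/e$, we obtain for all $a\geq0$
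$$\rho<1\iff(a+c)\,e^{a/(a+c)}<1,\tag{2.6}$$
and likewise with equality on both sides.

As usual in perfect simulation, we assume exact real arithmetic. We charge unit cost for arithmetic, for standard random variables, for a draw from $\lambda/\lambda(S)$, and for an evaluation of $q$ or $g$. If $a>0$ we also charge unit cost for a *$q$-draw from $\xi$*. This returns a point with the sub-probability law $(K/a)\,q(\xi,\eta)\lambda(d\eta)$, and otherwise reports failure. For translation-invariant $q$ on $\mathbb R^d$, it amounts to drawing a displacement from an envelope of $q$ and making one rejection test. Evaluations of $\alpha$ are counted separately.

## 3 Dominated CFTP for clusters

### 3.1 The process of clusters

Define a measure on clusters by
$$\nu(dx)=MK^{\#x}\kappa(x)\,\Lambda(dx).$$
Its total mass is at most $Me^{K\lambda(S)}$. Since $\lambda$ is diffuse, the clusters of a Poisson process of intensity $\nu$ are almost surely disjoint. For a finite set $\Gamma$ of disjoint clusters, write $[\Gamma]$ for their union and put
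$$F(\Gamma)=f([\Gamma])\prod_{\{x,x'\}\subseteq\Gamma}Q(x,x')\prod_{x\in\Gamma}\frac1{MK^{\#x}}.$$
Then $F(\emptyset)=1$, and by (2.1)
$$F(\Gamma\cup\{x\})=\alpha(x,[\Gamma])\,F(\Gamma).\tag{3.1}$$
So $F$ is a locally stable density on configurations of clusters. Let $\hat\pi$ be the distribution with density proportional to $F$ with respect to the Poisson process of intensity $\nu$.

**Lemma 3.1:** *If $\Gamma$ has distribution $\hat\pi$, then $[\Gamma]$ has distribution $\pi$.*

**Proof:** Integrating $j$ configurations independently against $\Lambda$ is the same as integrating their union against $\Lambda$ and summing over its ordered splittings into $j$ parts. Hence, for $\psi\ge0$,
$$\sum_{j\ge0}\frac1{j!}\int\psi([\Gamma])F(\Gamma)\,d\nu^{\otimes j}=\int\psi(y)f(y)\Big(\sum_{\Gamma}\prod_{x\in\Gamma}\kappa(x)\prod_{\{x,x'\}\subseteq\Gamma}Q(x,x')\Big)\Lambda(dy),$$
where the inner sum is over the partitions $\Gamma$ of $y$. Each summand is the probability that the components of $G(y)$ are the blocks of $\Gamma$. The inner sum therefore equals 1. □

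### 3.2 Coupling construction

The dominating process $D=\{D(s):s\in\mathbb R\}$ is the stationary process in which clusters are born with intensity $\nu$ and die independently at unit rate. It is reversible, and $D(s)$ is Poisson with intensity $\nu$, so it can be simulated backwards from time 0. Each cluster carries an independent mark $w$, uniform on $(0,1)$.

To generate clusters, one can always propose configurations with intensity $MK^{\#x}\Lambda(dx)$ and keep those for which a sample of $G(x)$ is connected. When $a<1/e$ we use the much faster method of §4.1.

A *target process* follows the deaths of $D$. In state $\Gamma$ it accepts a newborn cluster $x$ if $w\le\alpha(x,[\Gamma])$. By (3.1), it satisfies detailed balance with respect to $\hat\pi$.

The sandwiching processes of [13] use the minimum and maximum of the birth probability over all intermediate configurations, and these may be expensive to compute. We use the following bounds, which need only two evaluations. For $y\subseteq y'$ put
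$$\alpha^\pm(x;y,y')=\tfrac12\big(\alpha(x,y)+\alpha(x,y')\pm g(x,y'\setminus y)\big).\tag{3.2}$$

**Lemma 3.2:** *If $y\subseteq z\subseteq z'\subseteq y'$, then*
$$\alpha^-(x;y,y')\le\alpha^-(x;z,z')\le\alpha^+(x;z,z')\le\alpha^+(x;y,y').$$
*Moreover $\alpha^\pm(x;z,z)=\alpha(x,z)$ and $\alpha^+(x;y,y')-\alpha^-(x;y,y')=g(x,y'\setminus y)$.*

**Proof:** Add a point $\eta\in y'\setminus y$ to $y$, or remove it from $y'$. By (2.2), the sum $\alpha(x,y)+\alpha(x,y')$ changes by at most $g(x,\{\eta\})$, while $g(x,y'\setminus y)$ decreases by exactly that amount. Induction gives the outer inequalities. The rest is immediate from (3.2). □

### 3.3 Algorithm and main theorem

The algorithm is the call `Perfect(1)` to the following procedure.

```
Perfect(t):
    extend D and its marks back to time -t, keeping the part already simulated
    (L, U) <- (empty, D(-t))
    for each incident of D in (-t, 0], in order of time
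        if a cluster x dies then
            remove x from L and from U
        if a cluster x is born with mark w then
            compute alpha- and alpha+ at (x; [L], [U])
            if w <= alpha- then add x to L
            if w <= alpha+ then add x to U
    if L = U then return [L] else Perfect(2t)
```

Write $L_t(s)$ and $U_t(s)$ for the states at time $s$ in the pass started at time $-t$.

**Theorem 3.3 (Dominated CFTP without local stability):** *Let $f$ be cluster stable.*

**(a)** *The algorithm terminates almost surely, and its output has distribution $\pi$.*

*Now fix $a\ge0$ and $c>0$, and consider specifications in $\mathcal C(a,c)$. The implied constants below depend only on $a$ and $c$.*

**(b)** *If $\rho<1$, then $\mathbf P[L_t(0)\ne U_t(0)]\le e\,n\,e^{-(1-\rho)t}$. In expectation the algorithm uses $O(n\log n)$ evaluations of $\alpha$ and $O(n^2\log n)$ other operations.*

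**(c)** *If $\rho=1$, then in expectation it uses $O(n^2\log n)$ evaluations of $\alpha$ and $O(n^3\log n)$ other operations.*

**(d)** *If $\rho>1$, there is a family of specifications in $\mathcal C(a,c)$, with $\alpha$ and all the operations of §2 computable in polynomial time, for which no algorithm samples within total variation distance $1/4$ of $\pi$ in expected time polynomial in $n$, unless NP = RP.*

**Proof of (a):** Lemma 3.2 and induction over the incidents of $D$ give three facts.

- $L_t\subseteq U_t\subseteq D$ at all times.
- Any target process contained in $D$ at time $-t$ lies between $L_t$ and $U_t$ thereafter.
- Once $L_t$ and $U_t$ agree, they continue to agree.

The number of clusters in $D$ is a stationary M/M/∞ queue, so $D$ is almost surely empty at some negative time. Every pass started before that time succeeds, and the algorithm terminates. Let $\Gamma^*$ be the final value of $L$. Let $\Gamma_t$ be the value at time 0 of the target process started empty at time $-t$. By the second fact, $\Gamma_t=\Gamma^*$ for all large $t$.

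Start another target process at time $-t$ from an independent draw of $\hat\pi$, giving its initial clusters fresh exponential lifetimes. Its value at time 0 has distribution $\hat\pi$. With probability tending to 1 as $t\to\infty$, its initial clusters have died by time $-t/2$ and $D$ is empty at some time in $[-t/2,0]$. On this event its value at time 0 is $\Gamma_t$. Hence $\Gamma^*$ has distribution $\hat\pi$, and Lemma 3.1 applies. □

Parts (b) and (c) are proved in §4, and part (d) in §5.

**Remark 3.4:** By Remark 2.2, part (a) covers every Ruelle stable density. Taking $q\equiv0$ recovers the birth-and-death construction of [13], apart from the bounds (3.2). In that case $\rho=c$, so the theorem also locates the computational threshold for locally stable processes with total influence at most $c$.

## 4 Running time

Throughout this section $\rho\le1$, so $a<1/e$.

### 4.1 Growing clusters

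Given a root $\xi$, grow a tree as follows. Each point makes an independent Poisson$(\theta)$ number of $q$-draws, and the results are its children. If any draw fails, discard the tree.

Otherwise let $x$ be the vertex set. Join each remaining pair of its points independently with probability $q$, to obtain a connected graph $G$. Keep $x$ with probability $1/\tau(G)$, where $\tau(G)$ is the number of spanning trees of $G$.

We couple each attempt with a copy of $N$ by continuing the branching formally after a failure. The attempt costs $O(N^3)$ operations, by the matrix-tree theorem, and $\#x=N$ if it succeeds.

**Lemma 4.1:** *Let $\psi\ge0$ be $\lambda$-integrable. If the roots form a Poisson process of intensity $MKe^\theta\psi\lambda$, then the clusters kept form a Poisson process of intensity $\big(\sum_{\xi\in x}\psi(\xi)\big)\nu(dx)$. Consequently, for $p\ge0$,*
$$\int(\#x)^p\sum_{\xi\in x}\psi(\xi)\,\nu(dx)\le MKe^\theta\,\mathbf E[N^p]\int\psi\,d\lambda.\tag{4.1}$$

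**Proof:** If $a=0$, then $\nu$ is carried by singletons and the claim is immediate. Suppose $a>0$. A plane tree with $k$ vertices and out-degrees $d_v$ has probability $e^{-k\theta}\theta^{k-1}/\prod_vd_v!$. Each successful draw contributes a factor $(K/a)q\lambda$. Since $\theta/a=e^\theta$, the constants multiply to
$$MKe^\theta\cdot e^{-k\theta}(\theta K/a)^{k-1}=MK^k.$$
A plane tree has $k!$ labellings, and a rooted labelled tree has $\prod_vd_v!$ plane orderings. Thus the triples consisting of a vertex set $x$, a root $\xi\in x$ and a spanning tree $T$ of $x$ have intensity
$$MK^{\#x}\psi(\xi)\prod_{\{\eta,\eta'\}\in T}q(\eta,\eta')\;\Lambda(dx).$$
Adding the remaining edges replaces the product by $\mathbf P[G(x)=G]$, for each $G\supseteq T$. Summing over $T$ cancels the factor $1/\tau(G)$, and summing over connected $G$ gives $\kappa(x)$. This proves the first claim. Inequality (4.1) follows because $\#x=N$ for every cluster kept. □

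Taking $\psi=1$ and thinning further with probability $1/\#x$ generates clusters with intensity $\nu$. The rate of attempts is $MKe^\theta\lambda(S)\le en$. Also, by (4.1),
$$m:=\int\#x\,\nu(dx)\le en.$$

### 4.2 Coalescence

**Proof of Theorem 3.3(b) and (c):** Within one pass, $(L,U)$ is a Markov jump process. Let $\mathcal A$ be its generator, and let $V=\#([U]\setminus[L])$. Initially $\mathbf EV=m$. Each cluster of $U\setminus L$ dies at rate 1, and the sizes $k_i$ of these clusters sum to $V$.

A newborn cluster $x$ enters $U\setminus L$ with probability at most $\min\{1,g(x,[U]\setminus[L])\}$. Let $b$ be the mean rate at which births increase $V$. Apply (4.1) with $p=1$ and $\psi=g(\cdot,\eta)$, for each $\eta\in[U]\setminus[L]$. Using (2.4) and (2.5), we get
$$b\le\min\{m,\rho V\}.\tag{4.2}$$
Dynkin's formula applies below because $V\le\#[D]$, which has all moments.

If $\rho<1$, then $\mathcal AV=b-V\le-(1-\rho)V$. Therefore
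$$\mathbf P[L_t(0)\ne U_t(0)]\le m\,e^{-(1-\rho)t}.\tag{4.3}$$

If $\rho=1$, put $A=m+1$ and
$$\Theta(v)=\begin{cases}3v+2v\log(A/v),&0\le v\le A,\\ v+2A,&v\ge A,\end{cases}$$
with $\Theta(0)=0$. This function is increasing and concave, satisfies $v\le\Theta(v)\le v+2A$, and has $\Theta''(v)=-2/v$ on $(0,A)$. For $1\le V\le A$, Taylor's formula gives
$$\Theta(V-k)-\Theta(V)\le-k\Theta'(V)-k^2/V.$$
Using concavity for the births, we find
$$\mathcal A\Theta(V)\le\Theta'(V)(b-V)-\frac1V\sum_ik_i^2\le-1\le-\frac{\Theta(V)}{3A}.$$
For $V>A$, concavity alone gives
$$\mathcal A\Theta(V)\le m-V=-(1+V-A)\le-\frac{\Theta(V)}{3A}.$$
The state $V=0$ is absorbing. Hence
$$\mathbf P[L_t(0)\ne U_t(0)]\le3A\,e^{-t/(3A)},\qquad A=O(n).\tag{4.4}$$

It remains to count operations. Assign exponential lifetimes to all attempts, including the discarded ones. For a unit time interval, let $Z$ be the sum of $N$ over the attempts alive at some time in that interval. The number of these attempts is Poisson with mean at most $2en$, so every $L^p$ norm of $Z$ is $O(n)$.

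Generating and processing the interval takes at most $2Z$ evaluations of $\alpha$ and $O(1+Z^2+\sum N^3)$ other operations. For a pass of length $t$, the two counts therefore have $L^2$ norms $O(nt)$ and $O(n^2t)$.

For $t\geq2$, the pass of length $t$ is made only if the pass of length $t/2$ has failed. By the Cauchy–Schwarz inequality, the expected totals are $O(n)$ and $O(n^2)$, respectively, times
$$1+\sum_{t=2,4,8,\dots}t\;\mathbf P[L_{t/2}(0)\ne U_{t/2}(0)]^{1/2}.\tag{4.5}$$
This sum is $O(\log n)$ under (4.3), and $O(n\log n)$ under (4.4). □

### 4.3 Finite range of influence, and infinite volume

The next result restricts the range of $g$ only. Bonds may have unbounded range.

**Proposition 4.2:** *Let $S$ be a cube of side at least 1 in $\mathbb R^d$, and let $\lambda$ be $z$ times Lebesgue measure. Points may carry independent marks. Suppose that $\rho<1$, that $\alpha$ has product form, that $g$ vanishes beyond distance $R$, and that $\alpha(x,\emptyset)$ is computable in time polynomial in $\#x$. Then the total expected running time is $O(n\log n)$. The constant depends also on $d$, $R$, $MKz$ and the polynomial.*

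**Proof:** Simulate the time reversal of $D$ as a jump chain, so that incidents are produced in order. Store the points in linked lists attached to the cells of a unit grid. Initialization, growing clusters and processing deaths cost $O(nt)$ in $L^2$ for a pass of length $t$.

The birth of $x$ at time $s$ costs $C(x,s)\le\mathrm{poly}(\#x)(1+Z')$, where $Z'$ counts the points of $D(s-)$ in the $O(\#x)$ cells near $x$. For fixed $x$ and $s$, the variable $Z'$ is compound Poisson, and each of its cumulants is $O(\#x)$ by (4.1). Thus $\|C(x,s)^2\|_2\le\mathrm{poly}(\#x)$.

Let $I$ be the number of births in the pass. The Cauchy–Schwarz inequality and the Mecke formula give
$$\mathbf E\Big(\sum C\Big)^2\le\mathbf E\Big[I\sum C^2\Big]\le\int_{-t}^0\!\int\|I+1\|_2\,\|C(x,s)^2\|_2\,\nu(dx)\,ds=O(n^2t^2).$$
Now use (4.5) as before. □

Theorem 3.1 of [13] requires the dominating process to visit the empty configuration. For product form this requirement can be removed too. A *$g$-draw from $\xi$* is defined like a $q$-draw, with law $(MK/c)\,g(\xi,\eta)\lambda(d\eta)$.

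**Theorem 4.3:** *Let $\lambda$ be σ-finite. Suppose that (2.1), (2.3) and (2.4) hold, with $\rho<1$. Let $S_j\uparrow S$ have finite measure, and let $X_j$ be the point process with density $f$ on $S_j$. If $0<\lambda(W)<\infty$, then $X_j\cap W$ converges in total variation to a limit which does not depend on the sequence.*

*Suppose also that $g$-draws, and draws from normalized $\lambda$ on $W$, have unit cost. Put $n_W=2+MK\lambda(W)$. Then the limit can be sampled exactly using, in expectation, $O(n_W)$ evaluations of $\alpha(\cdot,\emptyset)$ and $O(n_W^2)$ other operations.*

**Proof:** Call each cluster $x$ of $D$ a *candidate*, independently with probability $\alpha(x,\emptyset)$. If a candidate $x'$ is alive at the birth of a candidate $x$, declare it a *parent* of $x$, independently with probability
$$p(x,x')=1-\prod_{\xi\in x,\ \eta\in x'}(1-g(\xi,\eta))\le g(x,x').$$
Accept a candidate if and only if none of its parents is accepted. Restricted to clusters inside $S_j$, this rule defines a target process, by (2.3). As in the proof of Theorem 3.3(a), the union of its clusters at time 0 is distributed as $X_j$.

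The *clan* consists of the candidates alive at time 0 which meet $W$, together with all their ancestors. We shall generate it and show that it is finite. It then lies in $S_j$ for all large $j$, and it determines the accepted points in $W$. This proves both convergence and exactness.

First generate the candidates alive at time 0 which meet $W$. To do so, use Lemma 4.1 with $\psi=1_W$, thin with probability $\alpha(x,\emptyset)/\#(x\cap W)$, and assign exponential ages. Then process the candidates found, one at a time. To process $x$, born at time $s$, first decide which of the candidates already found are its parents.

By repeated use of the marking theorem, the candidates not yet found form a Poisson process, conditionally on the exploration so far. Its intensity is the original one multiplied by a factor $r(x')$. This factor is 0 if $x'$ is alive at time 0 and meets $W$. Otherwise it is the product of $1-p(x'',x')$ over the previously processed $x''$ at whose births $x'$ is alive.

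To find the new parents of $x$, make a Poisson$(ce^\theta)$ number of $g$-draws from each point of $x$, and use the successful ones as roots. By Lemma 4.1 this produces clusters $x'$ with intensity $g(x,x')\nu(dx')$. Give each an independent exponential age and residual lifetime at time $s$, and retain it with probability
$$\alpha(x',\emptyset)\,r(x')\,p(x,x')/g(x,x').$$

Each point generated makes at most a Poisson$(\theta)$ number of $q$-draws and a Poisson$(ce^\theta)$ number of $g$-draws. The total number $Z$ of draws and initial roots is therefore dominated by the progeny of a Galton–Watson process with Poisson$(\theta+ce^\theta)$ offspring and a Poisson$(MKe^\theta\lambda(W))$ number of founders. By (2.5), $\theta+ce^\theta<1$. Thus $\mathbf EZ=O(n_W)$ and $\mathbf EZ^2=O(n_W^2)$.

Comparisons between clusters cost $O(Z^2)$. Growing the clusters has expected cost $O(n_W)$, by Wald's identity. □

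## 5 Hardness beyond the threshold

**Proof of Theorem 3.3(d):** We reduce from MAX-CUT on cubic graphs, which is NP-hard [21]. Since $c\chi(a)>1$, we can choose $c'<c$, $a'<a$ (or $a'=0$ if $a=0$) and $k_0$ such that
$$c'\sum_{k\le k_0}\frac{k^k(a')^{k-1}}{k!}>1.$$

*Step 1: a space in which clusters are nearly as numerous as trees.* If $a=0$, let $S_0$ be an interval of mass 1, with $q=0$. If $a>0$, let $S_0$ consist of one interval of mass $a'/\Delta$ for each vertex of the hypercube $\{0,1\}^\Delta$. In this case put $q=1$ between points of adjacent intervals, and $q=0$ otherwise.

Write $\omega=\lambda(S_0)$. Call $x\subseteq S_0$ *admissible* if it is a cluster with $\#x\le k_0$. For $1\le k\le k_0$, let $w_k$ be the $\Lambda$-measure of the admissible sets of size $k$.

A labelled tree embedded in the hypercube with its edges in distinct coordinate directions is an induced subgraph. Different labelled trees therefore give disjoint sets of $k$-tuples. For $a>0$, Cayley's formula yields
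$$w_k\ge\omega\,\frac{k^{k-2}}{k!}\Big(\frac{a'}\Delta\Big)^{k-1}\prod_{i=0}^{k-2}(\Delta-i).$$
Fix $\Delta$ so large that $c'\sum_kk^2w_k>\omega$. When $a=0$ this inequality holds because $c'>1$.

Let $Y_1,Y_2$ be independent, each taking the values $0,1,\dots,k_0$ with probabilities proportional to $1,Mw_1,\dots,Mw_{k_0}$. Put $Y=Y_1-Y_2$ and $J=c'/(2M\omega)$. As $M\to0$,
$$J\operatorname{Var}Y\to\frac{c'}\omega\sum_kk^2w_k>1.$$
Fix $M$ so small that $J\operatorname{Var}Y>1$ and $c'+M\omega<c$.

Next fix $\varepsilon>0$ so small that $e^{J\varepsilon}(c'+M\omega)<c$, that $e^{J\varepsilon}a'<a$ if $a>0$, and that
$$\gamma:=\log\mathbf Ee^{J\varepsilon Y}-J\varepsilon^2/2>0.$$
The last condition can be met because $\gamma=\tfrac12J\varepsilon^2(J\operatorname{Var}Y-1)+O(\varepsilon^4)$. Fix $s_0>0$ with $Js_0^2\le\gamma$. Define
$$\Phi(s)=\max_{|u|\le\varepsilon}J\Big(us-\frac{u^2}2\Big),\qquad\Psi(s)=\operatorname{sign}(s)\Big(1-\Big(1-\frac{|s|}{s_0}\Big)_+^2\Big).$$
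Then $\Phi$ is even and $\Phi(s)\le Js^2/2$. Also $|\Phi'|\le J\varepsilon$ and $|\Psi'|\le2/s_0$. The derivatives $\Phi'$ and $\Psi'$ have Lipschitz constants $J$ and $2/s_0^2$.

*Step 2: the specification.* Take a cubic graph with vertices $1,\dots,r$ and edge set $E$, and an integer $h$. For each vertex $i$, form a *block* of $2h$ copies of $S_0$, half called positive and half negative. Let $S$ be the disjoint union of the blocks, with no bonds between different copies.

For a configuration $x$, let $h\,s_i(x)$ be the number of its points in the positive copies of block $i$, minus the number in the negative copies. Let $f_0(x)$ be a product over the copies, whose factor is $1$, $M$ or $0$ according as the part of $x$ in that copy is empty, admissible or neither. For a small constant $\delta>0$, put
$$H(s)=\sum_i\Phi(s_i)-\delta\sum_{ij\in E}\Psi(s_i)\Psi(s_j),\qquad f(x)=f_0(x)\,e^{hH(s(x))},$$
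and let $K=\exp(J\varepsilon+6\delta/s_0)$, so that $|\partial_iH|\le\log K$.

A cluster $x$ lies in a single copy. Define
$$\alpha(x,y)=K^{-\#x}\exp\{hH(s(x\cup y))-hH(s(y))\}\tag{5.1}$$
if $x$ is admissible and $y$ has no point in that copy, and $\alpha(x,y)=0$ otherwise. The expression (5.1) is at most 1.

If $y$ has no point in the copy, then (2.1) is immediate. If it has one, then either $Q(x,y)=0$, or the part of $x\cup y$ in the copy is disconnected and $f(x\cup y)=0$. So (2.1) holds in all cases.

Let $H_{ii}=J+6\delta/s_0^2$, let $H_{ij}=4\delta/s_0^2$ for $ij\in E$, and let $H_{ij}=0$ otherwise. These numbers bound the second derivatives of $H$. Suppose $x$ lies in block $i$. Adding to $y$ a point of block $j$ changes the logarithm of (5.1) by at most $\#x\,H_{ij}/h$. As this logarithm is nonpositive, (5.1) itself changes by no more. Thus an influence function is
$$g(\xi,\eta)=1[\xi,\eta\text{ lie in the same copy}]+H_{ij}/h,$$
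for $\xi$ in block $i$ and $\eta$ in block $j$. Each block has mass $2h\omega$. The two quantities in (2.4) are therefore at most
$$Ka'\qquad\text{and}\qquad K\big(M\omega+c'+36M\omega\delta/s_0^2\big).$$
We can now fix $\delta\le\gamma/6$ so small that the specification belongs to $\mathcal C(a,c)$. None of the constants depends on the graph or on $h$.

*Step 3: a sample reveals a maximum cut.* Under the normalization of $f_0\Lambda$, the $s_i$ are independent, and $hs_i$ is a sum of $h$ independent copies of $Y$. Taking $u=\varepsilon$ in the definition of $\Phi$ shows that $\mathbf Ee^{h\Phi(s_i)}\ge e^{h\gamma}$.

Let $\tilde{\mathbf P}$ be the law obtained by weighting with $\prod_ie^{h\Phi(s_i)}$. Under $\tilde{\mathbf P}$ the $s_i$ are still independent and symmetric. Since $\Phi\le\gamma/2$ on $[-s_0,s_0]$,
$$p:=\tilde{\mathbf P}[|s_i|<s_0]\le e^{-h\gamma/2}.$$
The law of $s$ under $\pi$ is $\tilde{\mathbf P}$ weighted by $\exp(-h\delta\sum_{ij\in E}\Psi(s_i)\Psi(s_j))$.

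Let $\sigma_i\in\{\pm1\}$ be the sign of $s_i$, taking $+1$ at zero. Put $\mathcal E(\sigma)=\sum_{ij\in E}\sigma_i\sigma_j$, and let $\mathcal E^*$ be its minimum. If $\sigma$ is not a maximum cut, then $\mathcal E(\sigma)\ge\mathcal E^*+2$. Writing $\ell$ for the number of indices with $|s_i|<s_0$, we have
$$\sum_{ij\in E}\Psi(s_i)\Psi(s_j)\ge\mathcal E(\sigma)-3\ell.$$
The event that $\sigma$ is not a maximum cut therefore has weight at most
$$e^{-h\delta(\mathcal E^*+2)}\,(1+pe^{3h\delta})^r\le2^re^{-h\delta(\mathcal E^*+2)}.$$
If $h$ is large enough that $p\le1/2$, a single maximum cut with $\ell=0$ has weight
$$\Big(\frac{1-p}2\Big)^re^{-h\delta\mathcal E^*}\ge4^{-r}e^{-h\delta\mathcal E^*}.$$
So under $\pi$ the signs fail to form a maximum cut with probability at most $8^re^{-2h\delta}$. This is at most $1/4$ for a suitable $h=O(r)$.

Then $n=O(r^2)$. All the functions in the specification depend only on which intervals contain the points, and they are computable in polynomial time. A sampler within distance $1/4$ of $\pi$, even one reporting only the counts in the intervals, would find a maximum cut with probability at least $1/2$. If it ran in expected polynomial time, then NP = RP. □

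These examples use many-body interactions. For pair potentials we have the following. With $q$ and $g$ as in Example 2.3, put
$$C_-=\sup_\xi\int q(\xi,\eta)\,\lambda(d\eta),\qquad C_+=\sup_\xi\int g(\xi,\eta)\,\lambda(d\eta).$$

**Proposition 5.1:** *Fix $B>0$ and $a_1>1/e$. Unless NP = RP, there is no fully polynomial approximate sampler for the pair potentials on finite unions of intervals which are stable with constant $B$ and satisfy $e^B(C_-+C_+)\le a_1$.*

**Proof:** We use the following result [7, 20]. Unless NP = RP, the partition function of the hard-core model with fixed fugacity greater than 4, on graphs of maximum degree 3, has no fully polynomial randomized approximation scheme. By self-reducibility, the model then has no fully polynomial approximate sampler.

Given such a graph, make each of its vertices the root of a complete $\Delta$-ary tree of fixed depth. Replace every vertex of every tree by an interval of mass $z=a_0/(\Delta(e^B-1))$, where $1/e<a_0<a_1$. Put $\phi=\infty$ within each interval and between roots adjacent in the graph. Put $\phi=-B$ along tree edges, and $\phi=0$ otherwise.

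In any allowed configuration the attractive pairs form a forest, so $\phi$ is stable with constant $B$. For large $\Delta$,
$$e^B(C_-+C_+)\le(\Delta+1)z(e^B-1)+4ze^B\le a_1.$$

At depth $k$, the occupied roots form a hard-core model with fugacity $R_k$, where $R_0=z$ and $R_{k+1}=z\big((1+e^BR_k)/(1+R_k)\big)^\Delta$. In terms of $t_k=\Delta(e^B-1)R_k$ this reads
$$t_{k+1}=a_0\Big(1+\frac{t_k}{\Delta(1+R_k)}\Big)^\Delta.$$
Let $t_*=\max\{1,288/a_0\}$. If $R_k\le5$ and $t_k\ge t_*$, the quadratic term of the binomial expansion gives $t_{k+1}\ge a_0t_k^2/144\ge t_k+1$. On $[0,t_*]$ the map converges uniformly, as $\Delta\to\infty$, to $a_0e^t\ge t+1+\log a_0$, and $1+\log a_0>0$.

Thus for large fixed $\Delta$, the sequence $t_k$ increases by at least a fixed amount at each step until $R_k>5$. Choosing that depth completes the reduction. □

## 6 Discussion and application to the Lennard-Jones process

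Consider a stable, translation-invariant pair potential on $\mathbb R^d$, with stability constant $B$ and activity $z$. Put
$$\hat C_\pm=\int(1-e^{-\phi^\pm(u)})\,du,\qquad\hat C=\hat C_++\hat C_-=\int(1-e^{-|\phi(u)|})\,du,$$
and suppose that $0<\hat C<\infty$.

**Corollary 6.1:** *Suppose that*
$$z<\frac{\exp(-B-\hat C_-/\hat C)}{\hat C}.\tag{6.1}$$
*In the model of computation of §2, with unit cost for evaluating $\phi$, the Gibbs process in a cube of side at least 1 can be simulated perfectly in expected time $O(n^2\log n)$. If $\phi\le0$ outside a bounded set, the expected time is $O(n\log n)$. Given $g$-draws, any bounded window of the infinite-volume limit with free boundary conditions can also be simulated perfectly.*

**Proof:** Use Example 2.3, with $a=ze^B\hat C_-$ and $c=ze^B\hat C_+$, or with slightly larger values. By (2.6), condition (6.1) gives $\rho<1$. In each unit time interval of §4.2, the evaluations of $\alpha$ cost $O(Z^2)$ operations in total, so the proof of Theorem 3.3(b) gives the first bound. The other statements follow from Proposition 4.2 and Theorem 4.3. □

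The bound (6.1) exceeds $e^{-B-1}/\hat C$ by the factor $e^{\hat C_+/\hat C}$. On general spaces the same argument works whenever $e^B(C_-+C_+)<1/e$, and Proposition 5.1 shows that this constant is optimal unless NP = RP.

The Lennard-Jones potential $\phi(u)=\beta(|u|^{-12}-2|u|^{-6})$ on $\mathbb R^3$, with $\beta>0$, is stable with $B\le14.316\,\beta$ [22]. It is not locally stable: inserting a point at distance 1 from each of $k$ others multiplies the density by $e^{\beta k}$. Its positive part vanishes beyond distance $2^{-1/6}$. Under (6.1) it can therefore be simulated perfectly in expected time $O(n\log n)$, without truncating the attractive tail.

For the Euler interaction, take planar discs with independent radii at most $R$ and centres of activity $z$. Let $f(x)=e^{-\beta\,\mathrm{Eu}(x)}$, where $\beta\in\mathbb R$ and $\mathrm{Eu}(x)$ is the Euler characteristic of the union of the discs. A union of $k$ discs has at most $\max\{2k-5,0\}$ holes [14], so $|\mathrm{Eu}(x)|\le2\#x$.

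Let $q=g$ be the indicator that two discs intersect, and take $M=1$ and $K=e^{2|\beta|}$. The Euler characteristic is additive over disjoint sets, so (2.1) and (2.3) hold with $\alpha(x,\emptyset)=K^{-\#x}f(x)$. We may take $a=c=4\pi R^2ze^{2|\beta|}$. Proposition 4.2 and Theorem 4.3 then apply whenever
$$z<\frac{e^{-2|\beta|-1/2}}{8\pi R^2}.$$

Finally, the threshold $\rho=1$ is sharp for the class $\mathcal C(a,c)$ as a whole, and particular models may remain tractable beyond it. The hard instances of §5 are not translation-invariant Euclidean models. For purely repulsive pair potentials, the methods of [1, 9, 10] reach higher activities than (6.1) by exploiting the sign of the interaction. It would be interesting to know whether those methods can be applied to the repulsive process of clusters in Example 2.3.

## References

[1] K. Anand, A. Göbel, M. Pappik and W. Perkins. Perfect sampling for hard spheres from strong spatial mixing. In *APPROX/RANDOM*, 2023.

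[2] A. Blanca, S. Cannon and W. Perkins. Fast and perfect sampling of subgraphs and polymer systems. arXiv:2202.05907.

[3] Z. Chen, A. Galanis, L.A. Goldberg, W. Perkins, J. Stewart and E. Vigoda. Fast algorithms at low temperatures via Markov chains. arXiv:1901.06653.

[4] P.A. Ferrari, R. Fernández and N.L. Garcia. Perfect simulation for interacting point processes, loss networks and Ising models. *Stoch. Proc. Appl.*, 102:63–88, 2002.

[5] C.M. Fortuin and P.W. Kasteleyn. On the random-cluster model I. *Physica*, 57:536–564, 1972.

[6] A. Galanis, A. Kalavasis and A.V. Kandiros. On sampling from Ising models with spectral constraints. arXiv:2407.07645.

[7] A. Galanis, D. Štefankovič and E. Vigoda. Inapproximability of the partition function for the antiferromagnetic Ising and hard-core models. *Combin. Probab. Comput.*, 25:500–559, 2016.

[8] H.-O. Georgii and O. Häggström. Phase transition in continuum Potts models. *Comm. Math. Phys.*, 181:507–528, 1996.

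[9] A. Göbel, M. Jenssen, M. Michelen, M. Pappik, W. Perkins and L. Schiller. Uniqueness, analyticity and mixing for Gibbs point processes via spectral gaps. arXiv:2606.28009.

[10] M. Huber. Spatial birth-death swap chains. *Bernoulli*, 18:1031–1041, 2012.

[11] M. Jenssen, M. Michelen and M. Ravichandran. Quasipolynomial-time algorithms for Gibbs point processes. arXiv:2209.10453.

[12] W.S. Kendall. Perfect simulation for the area-interaction point process. In L. Accardi and C.C. Heyde, editors, *Probability Towards 2000*, pages 218–234. Springer, 1998.

[13] W.S. Kendall and J. Møller. Perfect Metropolis-Hastings simulation of locally stable point processes. Preprint, January 2000.

[14] W.S. Kendall, M.N.M. van Lieshout and A.J. Baddeley. Quermass-interaction processes: conditions for stability. *Adv. Appl. Prob.*, 31:315–342, 1999.

[15] A. Kuchukova, S.S. Vempala and D.J. Zhang. Sampling sphere packings with continuum Glauber dynamics. arXiv:2601.18748.

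[16] M.G. Mürmann. Equilibrium distributions of physical clusters. *Comm. Math. Phys.*, 45:233–246, 1975.

[17] A. Procacci and S.A. Yuhjtman. Convergence of Mayer and virial expansions and the Penrose tree-graph identity. *Lett. Math. Phys.*, 107:31–46, 2017.

[18] J.G. Propp and D.B. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures and Algorithms*, 9:223–252, 1996.

[19] A. Sly. Computational transition at the uniqueness threshold. arXiv:1005.5584.

[20] A. Sly and N. Sun. Counting in two-spin models on $d$-regular graphs. *Ann. Prob.*, 42:2383–2416, 2014.

[21] M. Yannakakis. Node- and edge-deletion NP-complete problems. In *Proc. 10th ACM Symposium on Theory of Computing*, pages 253–264, 1978.

[22] S.A. Yuhjtman. A sensible estimate for the stability constant of the Lennard-Jones potential. arXiv:1501.05248.
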